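# Unavoidable Strange Attractors of a Third and Fourth Order Class of Equation Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this article, we ask which anomalies of the Kou–Li–Wang family of iterative methods, known from its parameter plane on a quadratic, occur for every polynomial. For complex polynomials of degree at least two with simple zeros, we prove that the member \(\theta=1/4\) and all real members \(\theta\le\theta_\infty\approx-10.249\) fail on an open set of starting points. Our main theorem shows that the parameter plane of every such polynomial contains a cardioid of failing members with cusp at \(1/4\). Its orientation is allowed to depend on the polynomial, but its size is an absolute constant, independent of the degree. We also consider polynomials of degree at least two whose zeros are real and whose largest zero is simple. For this class, we determine the largest interval \([\theta_B,1/4]\) of members that always have an invariant interval containing no zero. The quadratic is the extremal case.

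**Keywords:** nonlinear equation; iterative algorithm; strange fixed point; parameter space; normal family; real-rooted polynomial

## 1. Introduction

The aim of this work is to identify members of a family of iterative methods that are unreliable for every polynomial equation

\[
f(z)=0. \tag{1}
\]

The family, due to Kou, Li and Wang [1], is

\[
t_n=s_n-\frac23\frac{f(s_n)}{f'(s_n)},\qquad
s_{n+1}=s_n-\Big[1-\frac34\Big(1-\frac34\theta B_n\Big)B_n\Big]\frac{f(s_n)}{f'(s_n)}, \tag{2}
\]

where \(B_n=(f'(t_n)-f'(s_n))/f'(s_n)\). Its order is at least three, and four when \(\theta=2\).

Sharma, Argyros, Parhi and Sunanda [2] studied the dynamics of (2) on a quadratic polynomial. They found graphically that finite strange fixed points, that is, fixed points which do not solve (1), become attracting when \(\theta\) lies in an oval or in a small cardioid. Members such as \(\theta=0.249\) were discarded for this reason. Are these anomalies accidents of the test equation, or is every polynomial subject to them? In particular, can the cardioid be made arbitrarily small by choosing another polynomial, possibly of very high degree?

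Earlier results on the failure of root-finding methods are mainly of two kinds. Those of the first kind concern fixed test polynomials, such as quadratics or \(z^d-c\) [2–4]. Those of the second kind show that *some* polynomial is bad for a given method. Examples are the attracting strange fixed points of Chebyshev's method on cubics [5,6] and McMullen's theorem that no rational algorithm is generally convergent in degree at least four [7]. McMullen also proved that every bifurcating family of rational maps contains small Mandelbrot sets [8], but that theorem prescribes neither their position nor their size. On the positive side, König's methods have only repelling strange fixed points [9], and Newton's method converges from a dense open set of real points when all zeros are real and simple [10]. To our knowledge, the questions above have not been considered.

We obtain three answers. The first two concern polynomials of degree \(d\ge2\) with simple zeros.

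1. The multipliers of the strange fixed points satisfy an identity that depends on \(f\) only through \(d\). It gives an explicit region of failing members in each degree. The members \(\theta=1/4\) and \(\theta\le\theta_\infty\approx-10.249\) fail in all degrees (Theorem 1).
2. The explicit region near \(1/4\) shrinks as \(d\to\infty\), but the true region does not. Every parameter plane contains a cardioid of failing members with cusp at \(1/4\), whose size is an absolute constant (Theorem 2).
3. Among polynomials of degree \(d\ge 2\) with only real zeros and a simple largest zero, the quadratic is extremal. This yields two sharp parameter intervals, one for real attracting strange fixed points and one for invariant intervals (Theorem 3). In particular, the member \(\theta=0.249\) fails on all these polynomials.

The constant in Theorem 2 comes from a compactness argument and is not explicit. We do not decide whether a single orientation of the cardioid serves for all complex polynomials.

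Several known ideas enter the proofs. Averaging fixed point indices is a standard device [11,12]. We apply it separately to each zero of the weight function in (2). Compactness comes from Melnikov's curvature identity [13] and a growth estimate of the kind used by Szász [14]. The combination of Zalcman's lemma [15] with Nevanlinna's theorem on ramified values [16] follows Bergweiler [17].

Section 2 treats complex polynomials and Section 3 treats polynomials with real zeros. Numerical examples are collected in Section 4.

## 2. Complex Dynamics of the Family on Arbitrary Polynomials

For a nonconstant entire function \(f\), we define

\[
u=\frac f{f'},\qquad T(z)=z-\frac23u(z),\qquad Q=\frac{f'\circ T}{f'},\qquad K=\frac34(Q-1). \tag{3}
\]

These functions are holomorphic where \(f'\ne0\), and we write \(u_f\) and \(K_f\) when necessary. The operator of (2) is

\[
\mathcal P_f(z,\theta)=z-u(z)H_\theta(K(z)),\qquad H_\theta(k)=1-k+\theta k^2,\qquad \theta\in\mathbb C. \tag{4}
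\]

A *rescaling* of \(f\) is a function \(Cf(\alpha z+\beta)\) with \(C\alpha\ne0\). Rescaling changes the operator by an affine conjugacy.

For a polynomial \(f\), we call a strange fixed point, possibly \(\infty\), a *trap* if it is attracting or has multiplier \(1\). A trap attracts a nonempty open set of starting points. In the second case this is the Leau–Fatou flower theorem [11]. Hence the method fails on an open set whenever a trap exists.

It is convenient to describe the parameter by a zero \(k\ne0\) of \(H_\theta\):

\[
\theta=\frac{k-1}{k^2}=\frac{1-\sigma^2}{4},\qquad \sigma=\frac{k-2}{k}=H_\theta'(k),\qquad k=\frac2{1-\sigma}. \tag{5}
\]

Every solution of \(K(z)=k\) with \(f(z)f'(z)\neq0\) is a strange fixed point, with multiplier

\[
\lambda=1-\sigma\,u(z)K'(z). \tag{6}
\]

For \(\lambda\ne1\), the inequality \(|\lambda|\ge1\) is equivalent to \(\operatorname{Re}\frac1{1-\lambda}\le\frac12\). Therefore, if \(z_1,\dots,z_m\) are such solutions and none is a trap, then \(\sigma\ne0\), each solution is simple, and

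\[
\operatorname{Re}\Bigg(\frac1\sigma\sum_{j=1}^m\operatorname*{Res}_{z_j}\frac1{u(K-k)}\Bigg)
=\sum_{j=1}^m\operatorname{Re}\frac1{1-\lambda_j}\le\frac m2. \tag{7}
\]

### 2.1. Study of Strange Fixed Points and Their Multipliers

For \(m\ge1\), put \(e_m=(1-\frac2{3m})^{m-1}\) and \(\kappa_m=\frac34(1-e_m)\). Expanding the logarithm gives

\[
\log e_m=-\frac23+\sum_{j\ge1}\Big(\frac{(2/3)^j}{j}-\frac{(2/3)^{j+1}}{j+1}\Big)m^{-j}. \tag{8}
\]

The coefficients of this series are positive, the first is \(4/9\), and their sum is \(2/3\). In particular,

\[
0=\kappa_1<\kappa_2=\tfrac14<\kappa_3<\cdots\longrightarrow\kappa_\infty=\tfrac34(1-e^{-2/3}).
\]

For \(d\ge2\), we set

\[
\Lambda_d(k)=1-\frac{(d-1)(k-2)(k+\kappa_d)}{\kappa_d},\qquad
\theta_d=-\frac{1+\kappa_d}{\kappa_d^2},\qquad
\theta_\infty=-\frac{1+\kappa_\infty}{\kappa_\infty^2}\approx-10.249 .
\]

**Lemma 1.** *Let \(f\) be a polynomial of degree \(d\) with \(n\ge2\) distinct zeros, of multiplicities \(m_1,\dots,m_n\). Let \(k\in\mathbb C\) differ from \(-\kappa_d\) and from every \(-\kappa_{m_j}\). Then \(K(z)=k\) has \(d(n-1)\) finite solutions, counted with multiplicity. All of them satisfy \(f(z)f'(z)\ne0\), and*

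\[
\sum_{K(z)=k}\operatorname*{Res}_z\frac1{u(K-k)}=\sum_{j=1}^n\frac{m_j}{k+\kappa_{m_j}}-\frac d{k+\kappa_d}. \tag{9}
\]

*For \(k=2\), this sum is positive.*

**Proof.** Near a zero \(\zeta\) of multiplicity \(m\), we have \(T(z)-\zeta\sim(1-\frac2{3m})(z-\zeta)\), so \(K(\zeta)=-\kappa_m\). In the same way, \(K(\infty)=-\kappa_d\). At a zero of \(f'\) of order \(\mu\) that is not a zero of \(f\), the function \(T\) has a pole of order \(\mu\), so \(K\) has a pole of order \(\mu d\). These orders \(\mu\) add up to \(n-1\). Thus \(K\) has degree \(d(n-1)\), and the assertions on the solutions follow.

The remaining poles of \(1/(u(K-k))\) are the zeros of \(f\), with residues \(-m_j/(k+\kappa_{m_j})\). At infinity this function is asymptotic to \(-d/((k+\kappa_d)z)\). The residue theorem gives (9). Positivity follows from \(\sum m_j=d\) and \(0\le\kappa_{m_j}<\kappa_d\). □

**Theorem 1.** *Let \(f\) be a polynomial of degree \(d\ge2\) with simple zeros.*

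1. *For \(\theta=1/4\), the operator has a finite trap.*
2. *If \(|\Lambda_d(k)|<1\) and \(\theta=(k-1)/k^2\), then it has a finite trap. For \(d=2\), these are exactly the parameters with a finite attracting strange fixed point.*
3. *For every real \(\theta\le\theta_\infty\), it has a trap. If \(\theta_d<\theta\le\theta_\infty\), it has a finite one.*

**Proof.** For \(\theta=1/4\) we have \(k=2\) and \(\sigma=0\). Item 1 follows from Lemma 1 and (6).

The hypothesis of item 2 excludes \(k=0,2,-\kappa_d\). By (9), the expression inside the real part in (7), taken over all \(d(d-1)\) solutions, equals

\[
\frac{k}{k-2}\Big(\frac dk-\frac d{k+\kappa_d}\Big)=\frac{d(d-1)}{1-\Lambda_d(k)}.
\]

Its real part exceeds \(d(d-1)/2\). Hence (7) fails and a finite trap exists.

For \(d=2\), we may take \(f=N\), where \(N(z)=z^2-1\). Then

\[
K_N=\tfrac14(z^{-2}-1),\qquad u_N=-2zK_N,\qquad u_N'=1+2K_N,\qquad u_NK_N'=K_N(1+4K_N). \tag{10}
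\]

At any finite strange fixed point, \(k=K_N(z)\) is a zero of \(H_\theta\). By (6), its multiplier is \(1-(k-2)(1+4k)=\Lambda_2(k)\). This completes item 2.

As \(z\to\infty\),

\[
\frac{\mathcal P_f(z,\theta)}z\longrightarrow 1-\frac{H_\theta(-\kappa_d)}d=1-\frac{\kappa_d^2(\theta-\theta_d)}d .
\]

Thus \(\infty\) is a trap when \(\theta\le\theta_d\). If \(\theta_d<\theta\le\theta_\infty\), then (5) holds with \(k=-\kappa\) for some \(\kappa\in(\kappa_d,\kappa_\infty]\). Put \(x=(4d+2)/(9d^2)\). By (8), \(e_d\le e^{-2/3}e^x\). Since \(e^x-1\le x/(1-x)\), we get

\[
(d-1)(\kappa_\infty-\kappa_d)\le\frac34e^{-2/3}\,\frac{4d^2-2d-2}{9d^2-4d-2}\le\frac13e^{-2/3}.
\]

Using \(\kappa_d\ge1/4\), we obtain

\[
0<1-\Lambda_d(-\kappa)=\frac{(d-1)(2+\kappa)(\kappa-\kappa_d)}{\kappa_d}\le\frac43e^{-2/3}(2+\kappa_\infty)<1.62 .
\]

Item 2 now applies. □

For \(d=2\), item 2 gives an exact description of the oval and the cardioid of [2]. The zeros \(k=(7\pm\sqrt{97})/8\) of \(\Lambda_2\) yield the superattracting parameters \(0.24936\ldots\) and \(-10.6938\ldots\) reported there.

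### 2.2. Study of the Parameter Space near \(\theta=1/4\)

Near \(k=2\), identity (9) distributes a quantity of order \(d\) among \(d(d-1)\) points, so averaging alone gives no bound independent of the degree. We obtain such a bound by magnifying the polynomial near a well-chosen zero. Three classical results are needed.

* **Melnikov's identity** [13]. For three distinct points, the sum of \(\big[(\zeta_i-\zeta_j)\overline{(\zeta_i-\zeta_l)}\big]^{-1}\) over their six orderings is the squared curvature of the circle or line through them.
* **Zalcman's lemma** [15]. Suppose a sequence of holomorphic functions \(G_n\) on a domain is not normal. Then, along a subsequence, there are points \(w_n\) converging in the domain and numbers \(\varepsilon_n\to0^+\) such that \(G_n(w_n+\varepsilon_n\xi)\) tends locally uniformly to a nonconstant entire function.
* **Nevanlinna's theorem** [16]. For a nonconstant entire function \(E\), there are at most two values \(a\in\mathbb C\) such that \(E-a\) has no simple zero.

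**Lemma 2.** *Let \(f_n\) be polynomials of degree at least two with simple zeros. Along a subsequence, suitable rescalings of \(f_n\) converge locally uniformly in \(\mathbb C\) to a function \(g\) of one of the following types:*

*(i) a polynomial with at least two distinct zeros;*

*(ii) a transcendental entire function of order at most two, with only simple zeros, such that \(g(0)=0\) and \(g''(0)\ne0\).*

**Proof.** Let \(\zeta_1,\dots,\zeta_d\) be the zeros of \(f_n\), and put \(b_{ij}=1/(\zeta_i-\zeta_j)\) for \(i\ne j\). By Melnikov's identity,

\[
\sum_i\Big(\Big|\sum_{j\ne i}b_{ij}\Big|^2-\sum_{j\ne i}|b_{ij}|^2\Big)=\sum_{i,j,l\ \text{distinct}}b_{ij}\overline{b_{il}}\ge0 .
\]

Hence, for some \(i\), the number \(b=\sum_{j\ne i}b_{ij}\) satisfies \(|b|^2\ge\sum_{j\ne i}|b_{ij}|^2>0\). With \(\beta_j=b_{ij}/b\), consider the rescaling

\[
g_n(z)=\frac{b\,f_n(\zeta_i+z/b)}{f_n'(\zeta_i)}=z\prod_{j\ne i}(1+\beta_jz),\qquad \sum\beta_j=1,\quad\sum|\beta_j|^2\le1 .
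\]

The inequality \(|1+w|^2\le\exp(2\operatorname{Re}w+|w|^2)\) gives

\[
|g_n(z)|\le|z|\exp\big(\operatorname{Re}z+\tfrac12|z|^2\big).
\]

By Montel's theorem, a subsequence converges to an entire function \(g\) of order at most two, with \(g(0)=0\), \(g'(0)=1\) and \(g''(0)=2\). If all zeros of \(g\) are simple, then \(g\) is of type (i) or (ii).

Otherwise, let \(\xi\) be a zero of multiplicity \(m\ge2\). By Hurwitz's theorem, \(g_n(z)=h_n(z)\prod_{j=1}^m(z-\xi_{n,j})\), where the distinct points \(\xi_{n,j}\) tend to \(\xi\) and \(h_n\to h\) locally uniformly, with \(h(\xi)\neq0\). Label the points so that \(\delta_n=\xi_{n,2}-\xi_{n,1}\) has the largest modulus among the differences \(\xi_{n,j}-\xi_{n,1}\). A subsequence of

\[
\frac{g_n(\xi_{n,1}+\delta_nz)}{\delta_n^m\,h(\xi)}
\]

converges to a monic polynomial of degree \(m\) vanishing at \(0\) and \(1\). This limit is of type (i). □

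**Lemma 3.** *Let \(G\) and \(\Gamma\) be holomorphic for \(|\tau|>R_0\). Suppose that \(G\) has an essential singularity at \(\infty\) and that \(\Gamma(\tau)\to\Gamma_\infty\in\mathbb C\setminus\{0,1\}\) as \(\tau\to\infty\). Then one of \(G\), \(G-1\), \(G-\Gamma\) has a simple zero.*

**Proof.** Choose \(\tau_n\to\infty\) with \(|G(\tau_n)|\le1\), and put \(G_n(w)=G(\tau_nw)\) for \(\frac12<|w|<2\). If this sequence were normal, \(G\) would be uniformly bounded on a sequence of circles tending to \(\infty\). By the maximum principle it would be bounded near \(\infty\), which is false.

Zalcman's lemma therefore gives a nonconstant entire limit \(E(\xi)\) of \(G(\tau_n(w_n+\varepsilon_n\xi))\). Under the same substitution, \(\Gamma\) tends to \(\Gamma_\infty\). By Nevanlinna's theorem, one of \(E\), \(E-1\), \(E-\Gamma_\infty\) has a simple zero. Hurwitz's theorem gives the conclusion. □

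**Lemma 4.** *If \(g\) is of type (i) or (ii), there is a point \(z_0\) such that*

\[
g(z_0)g'(z_0)\ne0,\qquad K_g(z_0)=2,\qquad \operatorname*{Res}_{z_0}\frac1{u_g(K_g-2)}\ne0 .
\]

**Proof.** For type (i), this follows from Lemma 1. For type (ii), put \(q=11/3\), so that \(K=2\) means \(Q=q\). Since \(Q=1\) at the zeros of \(g\), it suffices to find a simple zero of \(Q-q\) at which \(g'\neq0\). The zeros of \(g\) are simple, so \(T\) has a pole at every zero of \(g'\). We distinguish three cases.

*Case 1: \(g'\) has no zeros.* Write \(g'=e^h\). Then \(Q=e^{\varphi}\), where \(\varphi=h\circ T-h\) is entire. It is nonconstant, because \(Q'(0)=-\frac23g''(0)/g'(0)\ne0\). By Nevanlinna's theorem, \(\varphi-\log q-2\pi ij\) has a simple zero for some integer \(j\). This is a simple zero of \(Q-q\).

*Case 2: \(g'\) has finitely many zeros, and at least one.* By Hadamard's theorem, \(g'=\psi e^h\) with polynomials \(\psi\) and \(h\), where \(h\) is nonconstant. At a zero \(c\) of \(\psi\), the function

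\[
Q=\frac{\psi\circ T}{\psi}\,e^{h\circ T-h}
\]

has an essential singularity, while \(Q'/Q\) is meromorphic and not identically zero. Thus neither \(Q\) nor \(Q'\) vanishes in a small punctured neighborhood of \(c\). By Picard's great theorem, \(Q\) takes the value \(q\) there.

*Case 3: \(g'\) has infinitely many zeros.* We can choose three distinct zeros \(c_1,c_2,c_3\) of \(g'\) whose values \(v_j=g(c_j)\ne0\) are either all equal or pairwise distinct. Let \(\mu_j\) be their orders, and put \(\mu=\mu_1\mu_2\mu_3\) and \(t=\tau^\mu\).

In a suitable local coordinate \(\chi_j\) centered at \(c_j\), we have \(T=\chi_j^{-\mu_j}\). The functions \(z_j(\tau)=\chi_j^{-1}(\tau^{-\mu/\mu_j})\) are holomorphic near \(\infty\) and satisfy

\[
T(z_j(\tau))=t,\qquad z_j(\tau)\to c_j,\qquad g(z_j(\tau))=v_j+O(|z_j-c_j|^{\mu_j+1})=v_j+o(t^{-1}).
\]

Define \(A_j(\tau)=q\,g'(z_j(\tau))\). From the definition of \(T\),

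\[
A_j=-\frac{2q}3\,\frac{g(z_j)}{t-z_j}=-\frac{2q}3\,v_j\Big(\frac1t+\frac{c_j}{t^2}\Big)+o(t^{-2}). \tag{11}
\]

Hence \(A_1,A_2,A_3\) and \(A_2-A_1\) have no zeros for large \(|\tau|\). On such a region, set

\[
G(\tau)=\frac{g'(\tau^\mu)-A_1}{A_2-A_1},\qquad \Gamma(\tau)=\frac{A_3-A_1}{A_2-A_1}.
\]

Since \(g'\) is transcendental, \(G\) has an essential singularity at \(\infty\). By (11), \(\Gamma\) tends to \((v_3-v_1)/(v_2-v_1)\) if the values \(v_j\) are distinct, and to \((c_3-c_1)/(c_2-c_1)\) if they are equal. Neither limit is \(0\) or \(1\). By Lemma 3, one of the functions

\[
g'(\tau^\mu)-A_j(\tau)=g'(z_j(\tau))\,\big[Q(z_j(\tau))-q\big]
\]

has a simple zero. The first factor on the right does not vanish, so \(Q-q\) has a simple zero as required. □

For \(a\ne0\), let

\[
\mathcal C(a)=\Big\{\tfrac14(1-\sigma^2):\ |\sigma-a|<|a|\Big\}.
\]

This is the interior of a cardioid with cusp at \(1/4\), whose axis runs from \(1/4\) to \(1/4-a^2\). Note that \(\mathcal C(sa)\subset\mathcal C(a)\) for \(0<s\le1\). We can now state the main result.

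**Theorem 2.** *There is an absolute constant \(r>0\) with the following property. For every polynomial \(f\) of degree at least two with simple zeros, there exists \(a\in\mathbb C\) with \(|a|=r\) such that \(\mathcal P_f(\cdot,\theta)\) has a finite trap for all \(\theta\in\mathcal C(a)\).*

**Proof.** Suppose not. Then, for each \(n\), there is a polynomial \(f_n\) for which no \(a\) with \(|a|=1/n\) has this property. By Lemma 2, after rescaling and passing to a subsequence, we may assume that \(f_n\to g\), with \(g\) of type (i) or (ii).

Let \(z_0\) be given by Lemma 4, let \(\rho\ne0\) be the residue there, and let \(m\) be the order of \(z_0\) as a zero of \(K_g-2\). Choose a closed disc \(\Delta\) centered at \(z_0\) on which \(gg'\ne0\) and \(K_g-2\) has no other zero. For large \(n\), we have \(f_nf_n'\ne0\) on \(\Delta\), and \(u_{f_n}\to u_g\) and \(K_{f_n}\to K_g\) uniformly on \(\Delta\).

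Write \(k(\sigma)=2/(1-\sigma)\). There is \(\delta\in(0,\frac12)\) such that, for large \(n\) and \(|\sigma|\le\delta\), the function \(K_{f_n}-k(\sigma)\) is uniformly bounded away from zero on \(\partial\Delta\) and has exactly \(m\) zeros in \(\Delta\), by Rouché's theorem. Put

\[
S_n(\sigma)=\frac1{2\pi i}\oint_{\partial\Delta}\frac{dz}{u_{f_n}(K_{f_n}-k(\sigma))},\qquad\rho_n=S_n(0).
\]

Then \(\rho_n\to\rho\) and \(|S_n(\sigma)-\rho_n|\le C|\sigma|\), with \(C\) independent of \(n\).

Suppose \(0<|\sigma|\le\delta\) and there is no finite trap for \(\theta=(1-\sigma^2)/4\). Then (7) gives \(\operatorname{Re}(S_n(\sigma)/\sigma)\le m/2\), and hence

\[
\operatorname{Re}\frac{\rho_n}\sigma\le\frac m2+C. \tag{12}
\]

Fix \(L\ge m/2+C\) such that \(|\rho_n|/L\le\delta\) for large \(n\), and put \(a_n=\rho_n/(2L)\). The disc \(|\sigma-a_n|<|a_n|\) is exactly the set where \(\operatorname{Re}(\rho_n/\sigma)>L\), and it lies in \(0<|\sigma|<\delta\). So (12) fails throughout this disc, and the operator of \(f_n\) has a finite trap for every \(\theta\in\mathcal C(a_n)\).

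Since \(|a_n|\to|\rho|/(2L)>0\), we have \(|a_n|>1/n\) for large \(n\). The cardioids are nested, so this contradicts the choice of \(f_n\). □

**Corollary 1.** *Let \(f\) and \(r\) be as in Theorem 2, and let \(0<\varepsilon<r^2\). The parameters on the circle \(|\theta-\frac14|=\varepsilon\) with no finite trap lie in one arc of angle \(4\arcsin(\sqrt\varepsilon/r)\). In particular, if \(\varepsilon<r^2/2\), at least one of the members \(\theta=\frac14\pm\varepsilon\) fails on an open set.*

**Proof.** On this circle \(|\sigma|=2\sqrt\varepsilon\). If \(\theta\notin\mathcal C(a)\), then both \(\sigma\) and \(-\sigma\) lie outside the disc defining \(\mathcal C(a)\). This means \(|\cos\arg(\sigma/a)|\le\sqrt\varepsilon/r\). Passing from \(\sigma\) to \(\theta-\frac14\) doubles arguments, which gives the arc. For \(\varepsilon<r^2/2\), its angle is less than \(\pi\). □

## 3. Real Dynamics of the Family on Polynomials with Real Zeros

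Let \(\mathcal H\) be the class of real polynomials of degree at least two whose zeros are all real and whose largest zero is simple. For \(f\in\mathcal H\), let \(\zeta\) and \(c\) be the largest zeros of \(f\) and \(f'\), respectively. Then \(c<\zeta\), and we work on \(I=(c,\zeta)\). We may assume that the leading coefficient is positive, so that \(f<0<f'\) and \(u<0\) on \(I\). We introduce the functions

\[
\ell=-u\,\frac{f''}{f'}=u'-1,\qquad w=uK' .
\]

**Lemma 5.** *For \(f\in\mathcal H\), the following inequalities hold on \(I\):*

\[
0<\ell\le2K,\qquad 0<w\le K(1+4K)-\tfrac14(3+4K)(2K-\ell). \tag{13}
\]

*Moreover, \(K\) is a decreasing diffeomorphism from \(I\) onto \((0,\infty)\).*

**Proof.** The zeros of \(f'\) and \(f''\) are real and at most \(c\). Hence, on \((c,\infty)\), the function \(f''\) is positive, nondecreasing and log-concave, and \(f''/f'\) is decreasing. In particular \(\ell>0\).

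Fix \(x\in I\), so that \(T=T(x)>x\), and put

\[
R=\frac{f''(T)}{f''(x)},\qquad \bar R=\int_0^1\frac{f''(x+s(T-x))}{f''(x)}\,ds .
\]

Monotonicity gives \(1\le\bar R\le R\) and \(R\le Q\). Log-concavity gives \(\bar R\ge\int_0^1R^s\,ds\ge\sqrt R\). Since \(Q-1=\frac23\ell\bar R\), we have \(2K=\ell\bar R\). Consequently,

\[
\ell\le2K,\qquad R\ell\ge2K,\qquad R\ell^2\le4K^2. \tag{14}
\]

Differentiating (3), with \(T'=(1-2\ell)/3\), we find

\[
w=\frac\ell4\big[3Q+R(2\ell-1)\big]=\tfrac14(3+4K)\ell+\tfrac12R\ell^2-\tfrac14R\ell .
\]

The first expression is positive because \(R\le Q\). By (14), the second is at most \(\frac14(3+4K)\ell+2K^2-\frac12K\), which is the bound in (13).

Finally, \(K'=w/u<0\) and \(K(\zeta)=0\), while \(K\ge\ell/2\to\infty\) as \(x\to c^+\). □

By (10), both upper bounds in (13) are equalities for \(N(y)=y^2-1\). To compare whole orbits, we use

\[
Y=(1+4K)^{-1/2}:I\to(0,1).
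\]

This is an increasing diffeomorphism satisfying \(K_N(Y)=K\). We write \(p_\theta=\mathcal P_N(\cdot,\theta)\), so that

\[
p_\theta(y)=y+\frac{1-y^2}{2y}-\frac{(1-y^2)^2}{8y^3}+\theta\,\frac{(1-y^2)^3}{32y^5},\qquad
p_\theta'(y)=\frac{(1-y^2)^2\big((12-\theta)y^2-5\theta\big)}{32y^6}. \tag{15}
\]

**Lemma 6.** *Let \(\theta\) be real and let \(J\subset[\frac14,\frac25]\) be a compact interval with \(p_\theta(J)\subset J\). Then, for every \(f\in\mathcal H\), the operator \(\mathcal P_f(\cdot,\theta)\) maps \(Y^{-1}(J)\) into itself.*

**Proof.** On \(I\), define

\[
M=\frac{u}{u_N(Y)}=-\frac u{2KY}>0,\qquad \eta=1-\frac w{K(1+4K)},\qquad\delta=2K-\ell .
\]

By (13), \(0\le\eta<1\) and \(0\le\delta\le4K\eta\). Since \(Y'=-2Y^3w/u\), we have \(MY'=1-\eta\). Differentiating \(u=M\,u_N(Y)\) and using (10), we obtain

\[
2KYM'=\delta-(1+2K)\eta .
\]

The right side has modulus at most \((1+2K)\eta\). On \(Y^{-1}(J)\),

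\[
\frac{2KY}{1+2K}=\frac{Y(1-Y^2)}{1+Y^2}\ge\frac14\cdot\frac{21}{29}>\frac3{20}\ge|J| ,
\]

and therefore \(|M'|\,|J|\le\eta\).

Fix \(x_1\in Y^{-1}(J)\), and put \(y^*=p_\theta(Y(x_1))\in J\) and \(x^*=Y^{-1}(y^*)\). The function \(\Phi=M\cdot(Y-y^*)\) vanishes at \(x^*\) and satisfies \(|\Phi'|\le(1-\eta)+\eta=1\) on \(Y^{-1}(J)\). By (4),

\[
x_1-\mathcal P_f(x_1,\theta)=M(x_1)\big(Y(x_1)-y^*\big)=\Phi(x_1).
\]

This number has the sign of \(x_1-x^*\), and its modulus is at most \(|x_1-x^*|\). Thus \(\mathcal P_f(x_1,\theta)\) lies between \(x_1\) and \(x^*\). □

We next define the two thresholds. The first is

\[
\theta_A=\frac{11\sqrt{113}-109}{32}=0.24786\ldots
\]

For \(0.245\le\theta\le\frac14\), put \(\sigma=\sqrt{1-4\theta}\) and

\[
\gamma=\sqrt{\frac{5\theta}{12-\theta}},\qquad v=p_\theta(\gamma),\qquad b=\sqrt{\frac{1+\sigma}{9+\sigma}} .
\]

By (15), \(p_\theta\) decreases on \((0,\gamma]\) and increases on \([\gamma,\infty)\), so \(v\) is its minimum on \((0,1)\). The point \(b\) is fixed, because \(K_N(b)=2/(1+\sigma)\) is the smaller zero of \(H_\theta\). Since \(\gamma<\frac13\le b\), we have \(v<b\).

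For \(0<y<1\), the value \(p_\theta(y)\) increases with \(\theta\). Hence \(v\) increases with \(\theta\), whereas \(b\) decreases. Their values at \(\theta=0.245\) give \([v,b]\subset[0.298,0.354]\).

Let \(\theta_B\) be the smallest number in \([0.245,\frac14]\) such that

\[
p_\theta(v)\le b \tag{16}
\]

holds for all \(\theta\in[\theta_B,\frac14]\). Example 1 verifies, by finitely many evaluations of (15), that \(0.245<\theta_B\le0.246\). Numerically, \(\theta_B\approx0.2455\).

**Theorem 3.** *Let \(\theta\) be real.*

1. *The operator has a finite real attracting strange fixed point for every \(f\in\mathcal H\) if and only if \(\theta_A<\theta<\frac14\).*
2. *If \(\theta_B\le\theta\le\frac14\), then for every \(f\in\mathcal H\) there is a nondegenerate compact interval that contains no zero of \(f\) and is mapped into itself by the operator.*
3. *The endpoint \(\theta_B\) cannot be lowered. There are parameters \(\theta<\theta_B\), arbitrarily close to \(\theta_B\), for which the iteration on \(y^2-1\) converges to a zero from a dense set of real starting points.*

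**Proof.** Put \(k_A=(7+\sqrt{113})/8\). For real \(k>-\frac14\), the condition \(0<(k-2)(1+4k)<2\) is equivalent to \(2<k<k_A\). Under (5), this range corresponds to \(\theta_A<\theta<\frac14\). For such \(k\) and any \(f\in\mathcal H\), Lemma 5 gives a point of \(I\) where \(K=k\). By (6) and (13), its multiplier satisfies

\[
-1<\Lambda_2(k)\le\lambda<1. \tag{17}
\]

Conversely, a finite real strange fixed point of \(p_\theta\) has \(k=K_N>-\frac14\) and multiplier \(\Lambda_2(k)\). It is attracting only if \(2<k<k_A\). This proves item 1.

Under (16), consider \(J=[v,b]\). On \(J\), the map \(p_\theta\) is at least \(v\) and at most \(\max\{p_\theta(v),p_\theta(b)\}=b\). So \(J\) is invariant, and Lemma 6 gives item 2 with the interval \(Y^{-1}(J)\subset I\).

By continuity and the definition of \(\theta_B\), there are \(\theta<\theta_B\) arbitrarily close to \(\theta_B\) with \(b<p_\theta(v)<1\). Fix such a \(\theta\). We have \(y<p_\theta(y)<1\) on \((b,1)\) and \(1<p_\theta(y)<y\) on \((1,\infty)\). Hence every \(y>b\) is attracted to \(1\), and so is \(\gamma\).

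The map \(p_\theta\) is odd, and its critical points on the sphere are \(\pm1\), \(\pm\gamma\) and \(0\). The last is mapped to the repelling fixed point \(\infty\). Thus every critical orbit is finite or tends to an attracting fixed point, and \(p_\theta\) is subhyperbolic [11, Section 19]. Its Fatou set is the union of the basins of \(\pm1\). Near its Julia set \(\mathcal J\), it uniformly expands an orbifold metric whose only singularity on \(\mathcal J\) is \(\infty\).

All real points with \(|y|>1\) lie in the two basins. So do those with \(0<|y|<\varepsilon\), for some \(\varepsilon>0\). Suppose \(\mathcal J\) contained a nondegenerate real interval. All its forward images would then be intervals in the compact set \(\mathcal J\cap\{y\in\mathbb R:\varepsilon\le|y|\le1\}\). This set contains no critical point and no singularity of the metric. The map would be injective on each image, so their lengths would grow geometrically while remaining bounded. This contradiction proves item 3. □

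## 4. Numerical Examples

The first example supplies the numerical inequalities used in Section 3. The other two illustrate the theorems. Computed values are rounded.

**Example 1.** At \(\theta=0.245\), Formula (15) gives \(v=0.29848\), \(p_\theta(v)=0.36663\) and \(b=0.35336\). So (16) fails there.

Now suppose that \(y_0\le v(\theta')\) and \(p_{\theta''}(y_0)\le b(\theta'')\), with \(y_0>0\). For \(\theta\in[\theta',\theta'']\), monotonicity in \(\theta\) gives \(y_0\le v<b\) and \(p_\theta(y_0)\le b\). Hence

\[
p_\theta(v)\le\max\{p_\theta(y_0),p_\theta(b)\}=b .
\]

Table 1 therefore establishes (16) on all of \([0.246,0.25]\).

**Table 1.** Verification of condition (16).

| \(\theta'\) | \(\theta''\) | \(y_0\) | \(v(\theta')\) | \(p_{\theta''}(y_0)\) | \(b(\theta'')\) |
|---|---|---|---|---|---|
| 0.2460 | 0.2468 | 0.3048 | 0.30485 | 0.34877 | 0.34949 |
| 0.2468 | 0.2485 | 0.3098 | 0.30989 | 0.34359 | 0.34452 |
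| 0.2485 | 0.2500 | 0.3204 | 0.32045 | 0.33242 | 0.33333 |

**Example 2.** Solving \(|\Lambda_d(k)|<1\) for real \(k\) gives the intervals in Table 2. For \(\theta\) in these intervals, the operator of every complex polynomial of degree \(d\) with simple zeros has a finite trap. The last column shrinks as \(d\) grows, while the cardioids of Theorem 2 keep a fixed size.

**Table 2.** Real parameter intervals given by item 2 of Theorem 1.

| \(d\) | \(\kappa_d\) | Interval of the oval | Interval of the cardioid |
|---|---|---|---|
| 2 | 0.25000 | \((-20,\,-7.060)\) | \((0.247863,\,0.25)\) |
| 3 | 0.29630 | \((-14.766,\,-8.089)\) | \((0.249167,\,0.25)\) |
| 10 | 0.34692 | \((-11.191,\,-9.586)\) | \((0.249936,\,0.25)\) |

**Example 3.** Consider the member \(\theta=0.249\), whose dynamical plane on the quadratic is displayed in [2]. Here \(k=2.13503\) and \(\Lambda_2(k)=-0.2882\). By (17), for every \(f\in\mathcal H\) there is a real strange fixed point with multiplier in \((-0.289,1)\). For \(f(x)=x^3-x\), it lies at \(x=0.7424\) and has multiplier \(-0.11\). This parameter is outside the intervals listed for \(d=3\) in Table 2.
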